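\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Transfer learning from a data-rich source: exact free energy and optimal fine-tuning in one-hidden-layer teacher--student networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning is most useful when the source task is rich in data. We study it rigorously when the source training set is proportional to the \emph{number of weights}. The setting is a Bayesian one-hidden-layer network with a smooth bounded odd activation such as erf, Gaussian inputs, width proportional to the input dimension, and a matched teacher. For all but countably many source loads, we prove that a checkpoint drawn from the source posterior is a Gaussian channel: up to relabelling and a vanishing relative entropy per weight, each unit is a known multiple of a teacher unit plus white noise. For a target teacher with correlated features and an independent readout, we deduce that an elastic coupling to the checkpoint, with an explicit strength for each unit, has asymptotically optimal average log-loss among all ways of using the checkpoint. We compute its quenched Franz--Parisi free energy for target sets ranging from the order of the width to the order of the number of weights. Consequences include a sharp threshold for transfer with binary source readouts, and a square-root law between source and target errors with Gaussian ones.
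\end{abstract}

\section{Introduction}

In transfer learning (TL), a network is pre-trained on a \emph{source task}, its readout is discarded, and its hidden weights are adapted to a \emph{target task}. Ingrosso, Pacelli, Rotondo and Gerace~\cite{IPRG} described this procedure by a Franz--Parisi free energy~\cite{FP}. A checkpoint is drawn from the source posterior and quenched, and the target weights are tied to it by an elastic coupling. They obtained an effective theory for training sets proportional to the width. They expected it to fail for training sets proportional to the number of weights, and singled out this large-$P$ regime as a major challenge.

The large-$P$ regime is the natural one for pre-training, since it is where all the features of a wide network can be learned. It raises two questions: (i) \emph{what does a checkpoint know about the features that generated its data?} (ii) \emph{what is the best way to use it on a new task, and how much is gained?}

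Existing theories of TL work in other regimes. The proportional theory has been extended to sequences of tasks~\cite{Shan}, and for a single task it has been corrected to include finitely many condensed units~\cite{TwoFluid}. Other analyses treat infinite width~\cite{Lauditi}, linear networks~\cite{Tahir}, or a rank-one update of a pre-trained attention matrix~\cite{Duranthon}. For non-linear networks of finite width, pre-training has been carried out numerically~\cite{Gerace} or replaced by the assumption that the features were recovered~\cite{Boursier}.

More is known for a single task. With data proportional to the width, a matched wide network reduces to a linear model~\cite{Camilli}. At large $P$ the quadratic activation is solvable, but its individual units cannot be recovered~\cite{Maillard}. For other activations, replica and cavity calculations predict the test error and the overlaps between student and teacher units~\cite{Barbier,NB}. Overlaps do not settle question (i). The part of the checkpoint orthogonal to the corresponding teacher units has a norm of the same order as the whole, and it might carry further information about the teacher.

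Here we prove that this part is white noise, for matched one-hidden-layer networks with smooth odd activation and Gaussian inputs (Theorem~\ref{thm:1}). This allows us to perform the quenched average over the source posterior, to identify the optimal coupling, and to show that no other use of the checkpoint has an asymptotically smaller free energy (Theorem~\ref{thm:2}). The single-task formula of~\cite{Barbier,NB} is an input to the argument. We know of no published proof of it, so Appendix~\ref{app:B} proves the version we need.

\section{Franz--Parisi formalism with a data-rich source}

A network $\theta=(v,W)$ with $N$ hidden units and inputs in $\mathbb R^d$ computes
\[
f_\theta(x)=\frac1{\sqrt N}\sum_{k=1}^N v_k\,\sigma(w_k\cdot x).
\]
We let $N,d\to\infty$ with $N/d$ tending to a positive constant, and write $n=Nd$. The activation is odd and $C^3$, and it is bounded together with its first three derivatives. Its coefficients in the orthonormal Hermite basis are $c_j$, and we assume $c_1\ne0$. Put
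\[
g(q)=\sum_{j\ge3}c_j^2q^j .
\]
For the erf activation used in~\cite{IPRG}, $g(q)=\frac2\pi\arcsin\frac{2q}3-\frac{4q}{3\pi}$. An example from a teacher $\theta$ is a pair $(x,\,f_\theta(x)+\sqrt\Delta z)$, with $x\sim\N(0,I_d)$ and $z\sim\N(0,1)$ independent and $\Delta>0$ fixed.

\paragraph{Source.} Let $\mu$ be the law of an $N\times d$ matrix with i.i.d.\ $\N(0,1/d)$ entries. Under the source prior, $W\sim\mu$ and the $v_k$ are independent draws from a symmetric sub-Gaussian law $\pi$ of unit variance. The teacher $\theta^0$ is drawn from this prior and generates a set $\mathcal S$ of $P_s$ examples, with $P_s/n\to\alpha_s>0$. The \emph{checkpoint} $\theta^1$ is one draw from the posterior given $\mathcal S$. Both of its layers are learned.

\paragraph{Target.} The target teacher $\theta^\star$ has hidden weights $\rho W^0+\sqrt{1-\rho^2}\,W'$, where $W'\sim\mu$ is independent and $\rho\in[0,1]$ measures the similarity of the tasks. Its readout is an independent standard Gaussian vector. The two tasks thus share features but have uncorrelated labels. The target set $\mathcal T=(X,y)$ contains $P_t$ examples.

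Following~\cite{IPRG}, the target network has a Gaussian readout prior, here standard, and its hidden weights are coupled to the checkpoint. We allow the coupling to depend on the unit:
\begin{equation}\label{eq:Z}
Z_t=\int d\nu(\theta)\prod_{i=1}^{P_t}\N\big(y_i;f_\theta(x_i),\Delta\big),\qquad
d\nu\propto e^{-\frac12|v|^2-\frac d2\sum_k\left(\lambda_k|w_k|^2+\gamma_k|w_k-w^1_k|^2\right)}d\theta ,
\end{equation}
with $\nu$ normalized. More generally, a \emph{transfer rule} is any probability density $p(y\,|\,X,\theta^1)$ for the target labels. This covers Bayesian networks of any architecture, prior and temperature, and any algorithm that predicts the labels one after another. Its quenched free energy per example is
\[
\mathcal F[p]=-\frac1{P_t}\E\log p(y\,|\,X,\theta^1)-\frac12\log(2\pi e\Delta).
\]
Up to sign and normalization, $\mathcal F[Z_t]$ is the Franz--Parisi free energy of~\cite{IPRG}, averaged over the data. It equals the excess test log-loss of the fine-tuned posterior, averaged over the training-set sizes $0,\dots,P_t-1$. We also write $\mathcal E$ for the smallest mean squared error with which $f_{\theta^\star}(x)$ can be predicted from $\theta^1$ and $\mathcal T$ at a fresh input.

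\subsection{The law of the checkpoint}

The results are expressed through one variational problem. Let $D(p)=-p-\log(1-p)$. For a random pair $(v,s)$ with $s\in[0,1)$, define
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\frac12\min_{q}\Big\{\alpha\log\Big(1+\frac{\varepsilon[q]}\Delta\Big)+\E\, D\Big(\frac{q-s}{1-s}\Big)\Big\},\qquad
\varepsilon[q]=\E\, v^2\big(g(1)-g(q)\big),
\end{equation}
where $q=q(v,s)\in[s,1)$. Call $\alpha>0$ \emph{regular} if $\Phi$ is differentiable there. Since $\Phi$ is concave, all but countably many values are regular. At these values the minimizer is unique (Appendix~\ref{app:var}).

For the source, take $v\sim\pi$ and $s=0$. \emph{We assume throughout that $\alpha_s$ is regular.} Let $q(v)$ be the minimizer and $\varepsilon_s=\varepsilon[q]$. Then
\begin{equation}\label{eq:q}
q(v)=q_*(rv^2),\qquad r=\frac{\alpha_s}{\Delta+\varepsilon_s},
\end{equation}
where $q_*(\omega)$ is the smallest minimizer of $D(q)-\omega g(q)$. These are the equations of~\cite{Barbier,NB}, and $\varepsilon_s$ is the limiting Bayes error on the source task (Appendix~\ref{app:B}).

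\begin{theorem}[The checkpoint is a Gaussian channel]\label{thm:1}
Let $q_k=q(v^1_k)$. There is a random signed permutation $\Pi$ of the units such that
\[
\frac1{Nd}\,\E\,\KL\Big(\Law(\Pi W^0\,|\,\theta^1)\ \Big\|\ \bigotimes_{k=1}^N\N\Big(q_kw^1_k,\ \frac{1-q_k^2}{d}I_d\Big)\Big)\longrightarrow0 .
\]
\end{theorem}

Thus each readout of the checkpoint says how reliable its unit is, and at leading order there is nothing more to extract.

The proof replaces the teacher by an independent one and moves every student along with it, keeping the residuals $w_k-q_kw_k^0$ fixed. For an odd activation this move almost preserves the covariance of the energy landscape, and hence the free energy of every set of aligned students. It follows that the residuals are nearly independent of the teacher. Teacher and checkpoint are exchangeable, so the reversed residuals are nearly independent of the checkpoint. Together these two facts force a Gaussian law, as in the Kac--Bernstein characterization~\cite{Kac}. Details are in Appendices~\ref{app:C} and~\ref{app:D}.

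\subsection{Free energy of the target network}

Put $m_k=\rho\,q(v_k^1)$ and choose in~\eqref{eq:Z}
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{m_k}{1-m_k^2},\qquad\lambda_k=\frac1{1+m_k}.
\end{equation}
Under $\nu$ we then have $w_k\sim\N(m_kw_k^1,(1-m_k^2)I_d/d)$. Let $m=\rho\,q(v')$ with $v'\sim\pi$. Let $\Phi_t$ be the function~\eqref{eq:Phi} for $s=m^2$ and an independent $v\sim\N(0,1)$, and let $\varepsilon_t(\alpha)$ be the value of $\varepsilon[q]$ at its minimizer. Finally, set
\begin{equation}\label{eq:eps0}
\varepsilon_0=g(1)-\E\,g(m^2).
\end{equation}

\begin{theorem}[Optimal fine-tuning]\label{thm:2}
With the coupling~\eqref{eq:gamma} the following hold.
\begin{enumerate}
\item[(a)] Uniformly in $P_t\ge1$, we have $\mathcal F[Z_t]-\inf_p\mathcal F[p]\to0$. The infimum is over all transfer rules.
\item[(b)] If $P_t/N$ tends to a positive constant, then
\[
\mathcal F[Z_t]=\frac1{2P_t}\E\log\det\Big(I+\frac K\Delta\Big)+o(1),\qquad
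K_{ii'}=\frac1N\sum_k\E_\nu\big[\sigma(w_k\cdot x_i)\sigma(w_k\cdot x_{i'})\big].
\]
\item[(c)] If $N\ll P_t\ll Nd$, then $\mathcal F[Z_t]\to\frac12\log(1+\varepsilon_0/\Delta)$ and $\mathcal E\to\varepsilon_0$.
\item[(d)] If $P_t/(Nd)\to\alpha_t>0$, then $\mathcal F[Z_t]\to\Phi_t(\alpha_t)/\alpha_t$. If $\alpha_t$ is regular for $\Phi_t$, then also $\mathcal E\to\varepsilon_t(\alpha_t)$.
\end{enumerate}
\end{theorem}

The expectation in (b) involves only independent variables, because the marginal law of $\theta^1$ is the prior. Training from scratch corresponds to $m=0$.

\section{When and how much transfer helps}

The corollaries below are proved in Appendix~\ref{app:E}.

\subsection{Fine-tuning, freezing and similarity}

In regime (c), a network trained from scratch learns only the linear part of the target, and its error is $g(1)$. The checkpoint lowers the optimal error by exactly $\E\,g(\rho^2q^2)$. This gain increases with the similarity, and it is $O(\rho^6)$ for weakly related tasks.

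For readouts $\pm1$, the rule~\eqref{eq:gamma} is a uniform coupling, as in~\cite{IPRG}. In general it ties units with large source readouts more strongly, in the spirit of elastic weight consolidation~\cite{EWC}, and resets the units with $q(v_k^1)=0$. The couplings are finite even for $\rho=1$. Freezing has a definite cost.

\begin{corollary}\label{cor:1}
Any predictor $\sum_ka_k\sigma(w_k^1\cdot x)$, however the $a_k$ are chosen, has mean squared error at least $g(1)-\E[g(m)^2]/g(1)-o(1)$ on the target task. This limit is strictly larger than $\varepsilon_0$ unless $m=0$ almost surely.
\end{corollary}

\subsection{Source load and width}

The limits in (c) and (d) do not depend on $N/d$. The common width of teacher and student enters them only through the number of examples per weight. The source load has a sharp effect.

\begin{corollary}\label{cor:2}
Let $\pi$ be uniform on $\pm1$, let $\rho>0$, and put
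\[
\alpha_c=\min_{0<q<1}\frac{D(q)}{-\log\big(1-g(q)/(\Delta+g(1))\big)}\in(0,\infty).
\]
For $\alpha_s<\alpha_c$, no transfer rule improves on the free energy of training from scratch by more than $o(1)$, for any $P_t$. For regular $\alpha_s>\alpha_c$, the gain $g(1)-\varepsilon_0$ is bounded below by a positive constant independent of $\alpha_s$.
\end{corollary}

Below $\alpha_c$ the source posterior has already learned the linear part of its task, which for erf is about $91\%$ of the signal variance. A good source score is therefore compatible with no transfer at all.

\begin{corollary}\label{cor:3}
Let $\rho>0$ and $\varepsilon_\infty=g(1)-g(\rho^2)$. As $\alpha_s\to\infty$ through regular values, $\varepsilon_s\sim\Delta/\alpha_s$ for both of the following laws, and
\[
\varepsilon_0-\varepsilon_\infty\sim
\begin{cases}
\dfrac{2\rho^2g'(\rho^2)}{g'(1)}\,\varepsilon_s&\text{if $\pi$ is uniform on $\pm1$,}\\[3mm]
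\sqrt{\varepsilon_s}\,\displaystyle\int_{\mathbb R}\big[g(\rho^2)-g\big(\rho^2q_*(u^2)^2\big)\big]\frac{du}{\sqrt{2\pi}}&\text{if $\pi$ is Gaussian.}
\end{cases}
\]
\end{corollary}

The square root comes from units with small source readouts. They matter little for the source error and are learned late, but the target needs them as much as the others.

\section{Discussion and Conclusions}

In the model studied here, pre-training at large $P$ produces a copy of each teacher feature corrupted by white noise of known strength. The elastic coupling of~\cite{IPRG}, suitably tuned, is then the conditional law of the target features up to negligible errors. This is why it is optimal.

The results have definite limits. Optimality is among rules that see one checkpoint, and rules with access to the source data may do better. The free energy is computed at the optimal coupling only. The statements concern equilibrium and say nothing about sampling time. Oddness is essential to the proof, because a second Hermite component makes the many small overlaps between different units contribute. Activations with such a component, mismatched widths and deeper networks are not covered.

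\clearpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Setting and notation}\label{app:A}

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\N(0,I_d))$ or to tensor spaces. Constants $C$ do not depend on $N$. Signed permutations of the units preserve $f_\theta$ and the source prior, and there are $2^NN!=e^{o(n)}$ of them. We use the Nishimori identity freely: given the observations, the teacher and the posterior draws are i.i.d.

A network is \emph{tame} if $\|W\|_{\rm op}\le C$, $\sum_kv_k^4\le CN$ and $\max_k|v_k|\le\log N$. The random networks below are tame outside events of superpolynomially small probability. These events do not affect our estimates and are omitted.

For $N\times N$ matrices define
\[
[A]=\Big(\frac1N\sum_{k,l}A_{kl}^4\Big)^{1/4},\qquad A\approx B\ \text{ if }\ [A-B]\to0
\]
(in probability, for random matrices). Independent $W,W'\sim\mu$ satisfy $WW^T\approx I$ and $WW'^T\approx0$. The tensor $\Psi(W)=N^{-1/2}\sum_kw_k^{\otimes4}$ satisfies $\langle\Psi(W),\Psi(W')\rangle=[WW'^T]^4$.

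Write $\sigma(w\cdot x)=\Lambda(w)\cdot x+\psi_w(x)$ with $\Lambda(w)=\E[x\,\sigma(w\cdot x)]$. This gives an orthogonal decomposition $f_\theta=\ell(\theta)\cdot x+f_\theta^\perp$. The kernel $\langle\psi_w,\psi_{w'}\rangle$ is a continuous function of $|w|$, $|w'|$ and $w\cdot w'$, equal to $g(w\cdot w')$ for unit vectors. It is bounded by $C|w\cdot w'|^3$, because $\psi_w$ has no Hermite component below degree three and $\|\psi_w\|\le C|w|^3$.

\subsection{Facts about mutual information}

Here $\Xi$ denotes white noise on a Hilbert space.
\begin{enumerate}
\item[(I1)] $I(X;\sqrt hX+\Xi)$ is concave in $h$, and its derivative is half the minimum mean squared error (mmse)~\cite{GSV}.
\item[(I2)] For coupled signals,
\[
|I(X;X+\Xi)-I(X';X'+\Xi)|^2\le\E\|X-X'\|^2\,\big(\E\|X\|^2+\E\|X'\|^2\big).
\]
Indeed, along the segment $X_t$ from $X$ to $X'$ the derivative is $\E\langle X_t-\E[X_t|X_t+\Xi],X'-X\rangle$~\cite{PV}.
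\item[(I3)] A signal in a known $k$-dimensional subspace carries at most $\frac k2\log(1+\E\|X\|^2/k)$. In particular, given $W$, our observations carry $O(N\log n)$ about $v$. Since $v$ is independent of $W$, revealing $v$ changes the information about $\theta$ by $o(n)$.
\item[(I4)] Information is concave in the number of examples. One more example adds at most $\frac12\log(1+\mathrm{mmse}(f)/\Delta)$.
\item[(I5)] $I(a;b)\ge\E L(a,b)-\E\log\E_{a'}e^{L(a',b)}$ for any $L$, where $a'$ is an independent copy of $a$ (Donsker--Varadhan).
\end{enumerate}

\subsection{Three estimates}

\begin{lemma}\label{lem:sparse}
Let $\kappa(w,w')$ be $\langle\psi_w,\psi_{w'}\rangle$, or $(w\cdot w')^j$ with $j\ge3$. For tame networks with fixed readouts, the sum $N^{-1}\sum_{k,l}v_kv'_l\kappa(w_k,w'_l)$ changes by $o(1)$, uniformly, if $WW'^T$ changes by $o(1)$ in $[\cdot]$ and the row norms change by $o(1)$ in mean square. The last condition is not needed for $(w\cdot w')^j$.
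\end{lemma}

\begin{proof}
The rows and columns of $WW'^T$ have bounded Euclidean norm, and $2|v_kv_l'|\le v_k^2+v_l'^2$. So the pairs whose overlap is at most $\eta$ in modulus, before and after the change, contribute $O(\eta)$. Each row and column has at most $C/\eta^2$ other pairs. On all but $o(N)$ of these, the arguments of $\kappa$ change by $o(1)$. The exceptions contribute $o(1)$ by Cauchy--Schwarz and the fourth-moment bound on the readouts. Now let $\eta\to0$.
\end{proof}

A tame network is odd in $x$ and satisfies $|\nabla_xf|\le C$ and $\|\nabla_x^2f\|_{\rm op}\le C\log N/\sqrt N$. In particular $f(x)$ is uniformly sub-Gaussian. The second-order Poincar\'e inequality~\cite{Chatterjee} states that, for standard Gaussian $x$,
\begin{equation}\label{eq:clt}
d_{\rm TV}\big(\varphi(x),\N(\E\varphi,\Var\,\varphi)\big)\le\frac{2\sqrt5\,(\E|\nabla\varphi|^4)^{1/4}(\E\|\nabla^2\varphi\|_{\rm op}^4)^{1/4}}{\Var\,\varphi}.
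\end{equation}
Applying it to linear combinations shows that any fixed number of tame networks, or averages of them, are asymptotically jointly Gaussian at a fresh input, uniformly. The next lemma is a Lindeberg argument of the type used in~\cite{MS}.

\begin{lemma}\label{lem:compare}
Let $\nu$ be a probability measure on an index set. Let $\varphi_\theta,\tilde\varphi_\theta$ be differences of tame networks with $\langle\varphi_\theta,\varphi_{\theta'}\rangle-\langle\tilde\varphi_\theta,\tilde\varphi_{\theta'}\rangle\to0$ uniformly. For $P=O(n)$ put
\[
F[\varphi]=\log\int\exp\Big(-\frac1{2\Delta}\sum_{i\le P}\big(\varphi_\theta(x_i)+\sqrt\Delta z_i\big)^2\Big)d\nu(\theta).
\]
Then $F[\varphi]$ and $F[\tilde\varphi]$ have variance $O(n)$, and their means differ by $o(n)$.
\end{lemma}

\begin{proof}
Example $i$ contributes $\log A$, where $A=\int e^{-(\varphi_\theta(x_i)+\sqrt\Delta z_i)^2/2\Delta}d\nu'$ and $\nu'$ is a probability measure independent of $(x_i,z_i)$. Jensen's inequality gives $\E\log^2A\le C$, and Efron--Stein gives the variance bound. The moment $\E A^k$ depends only on the joint laws of $k$ functions at a fresh input. By~\eqref{eq:clt} it changes by $o(1)$ when $\varphi$ is replaced by $\tilde\varphi$, uniformly in $\nu'$. Since $A\in(0,1]$, polynomial approximation and uniform integrability give the same for $\E\log A$. Replace the examples one at a time.
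\end{proof}

Besides $O(n)$ examples, we will use the auxiliary observations
\begin{equation}\label{eq:channels}
\sqrt{hn}\,f_\theta+\Xi,\qquad\sqrt{\beta n}\,\Psi(W)+\Xi'.
\end{equation}
The partition function $Z$ is the prior average of the likelihood. The examples contribute $e^{-\sum_ir_i^2/2\Delta}$, with $r_i=y_i-f_\theta(x_i)$, and the observations~\eqref{eq:channels} contribute their densities relative to white noise.

\begin{lemma}\label{lem:var}
For the source prior, $\E\,\Var(\log Z\,|\,v^0)=o(n^2)$. For the prior of Proposition~\ref{prop:one} below, with $(v,s,u)$ fixed and $(v,u)$ tame, $\Var\log Z=o(n^2)$.
\end{lemma}

\begin{proof}
Use the Gaussian Poincar\'e inequality. By the Nishimori identity, $r_i$ and $\nabla_xf_\theta(x_i)$ have bounded moments when $\theta$ is a posterior draw. So the gradient of $\log Z$ in the inputs and the noises has expected squared norm $O(n)$. The maps from $W^0$ to $f_{\theta^0}$ and to $\Psi(W^0)$ have differentials of norm $O(1)$. The map to $(f_{\theta^0}(x_i))_i$ has a differential of norm at most $C\|X\|_{\rm op}=O(\sqrt n)$, where $X$ is the input matrix. So the gradient in $W^0$ has expected squared norm $O(n^2)$. The entries of $W^0$ have variance at most $1/d$, and the total is $O(n+n^2/d)$.
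\end{proof}

\subsection{The variational problem}\label{app:var}

Let $\Phi(\alpha,h,\beta)$ be~\eqref{eq:Phi} with $h\varepsilon[q]+\beta\,\E(1-q^4)$ added inside the braces. We have
\[
\alpha\log(1+\varepsilon/\Delta)=\min_{r>0}\{r(\Delta+\varepsilon)-\alpha-\alpha\log(r\Delta/\alpha)\}.
\]
For fixed $r$ the minimization over $q$ is pointwise, and the optimal $r=\alpha/(\Delta+\varepsilon)$ lies in a compact interval. Hence minimizers exist. At $h=\beta=0$, each one gives a supergradient $\frac12\log(1+\varepsilon[q]/\Delta)$ of $\Phi$. At a regular $\alpha$ this fixes $\varepsilon$ and $r$. It also fixes $q$ almost surely, since the smallest and largest pointwise minimizers must give the same $\varepsilon$. By compactness, minimizers converge almost surely to this one as $\beta\to0$.

Minimizers of $D-\omega g$ increase with $\omega$, and $D/g$ diverges at both ends of $(0,1)$. So there are $\omega_c,q_c>0$ with $q_*=0$ on $[0,\omega_c]$ and $q_*\ge q_c$ beyond. Stationarity gives
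\begin{equation}\label{eq:stat}
\frac1{1-q_*(\omega)}=1+\omega\,g'(q_*(\omega)).
\end{equation}

\section{One task with side information}\label{app:B}

\begin{proposition}\label{prop:one}
Let $(v_k,s_k)$ be i.i.d., with $v_k$ sub-Gaussian and $s_k\in[0,1)$. Let $w_k=\sqrt{s_k}\,u_k+\sqrt{1-s_k}\,\zeta_k$ with independent $u,\zeta\sim\mu$. Given $(v,s,u)$, the information about $W$ in $\alpha n+o(n)$ examples and the observations~\eqref{eq:channels} is $n\,\Phi(\alpha,h,\beta)+o(n)$.
\end{proposition}

\subsection{Replacing an observation by a Gaussian channel}

The following lemma combines the Hamilton--Jacobi method~\cite{Mourrat} with the Jacobian argument of adaptive interpolation~\cite{BM}.

Let $X=X(\theta)$ take values in a Hilbert space, with $\E\|X\|^4\le C$ and $\Var\|X\|^2\to0$. We observe $\mathcal O_a$, where $a\ge0$, and a Gaussian channel for $X$ of strength $nh$. Let $nJ_n(a,h)$ be the information about $\theta$, and let $e_n=2\partial_hJ_n$ be the mmse of $X$. Let $X^1,X^2$ be posterior draws and $\bar X$ the posterior mean. We say that \emph{overlaps concentrate} if $\langle X^1,X^2\rangle$, $\langle X^1,\bar X\rangle$ and $\|\bar X\|^2$ all equal $\E\|X\|^2-e_n+o(1)$ in probability.

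\begin{lemma}\label{lem:HJ}
Suppose that $J_n$ is uniformly Lipschitz and concave in $a$, and that $\Var\log Z=o(n^2)$ at each $(a,h)$. Suppose that $\partial_aJ_n=H(e_n)+o(1)$ whenever overlaps concentrate, where $H$ is $C^2$, concave and nondecreasing. If $J_n(0,h)\to\inf_\iota\{C_\iota+he_\iota/2\}$ for all $h\ge0$, with the $e_\iota$ in the domain of $H$, then
\[
J_n(a,h)\to\inf_\iota\{C_\iota+he_\iota/2+aH(e_\iota)\}.
\]
\end{lemma}

\begin{proof}
Let $J$ be a subsequential limit, differentiable at an interior point $(a,h)$. By concavity the derivatives of $J_n$ converge there, and $e_n(h)-e_n(h+\delta)\to0$ as $n\to\infty$ and then $\delta\to0$. We first show that overlaps concentrate at this point.

Realize the channel as $\sqrt n\,hX$ plus a Brownian motion at time $h$. By It\^o's formula, the increment of $\log Z$ over $[h,h+\delta]$ is $\frac n2\int\|\bar X_{h'}\|^2dh'$ plus a martingale term of variance $O(n)$. So the integral concentrates. Since $\E\|\bar X_{h'}-\bar X_h\|^2=e_n(h)-e_n(h')$, the quantity $\|\bar X_h\|^2$ concentrates too.

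Next let $\chi$ be the sign of $\langle X-\bar X,X^2\rangle$. Let $\hat X$ be the posterior mean when $X^2$ and $\chi$ are also revealed. Revealing them lowers the information in a further channel of strength $n\delta$ by at most $\log2$. By (I1),
\[
e_n(h+\delta)\le\E\|X-\hat X\|^2+\frac{2\log2}{n\delta}.
\]
Hence $\E\|\hat X-\bar X\|^2\to0$, and $\E|\langle X-\bar X,X^2\rangle|=\E\,\chi\langle\hat X-\bar X,X^2\rangle\to0$. Averaging over $X^2$ gives $\langle X-\bar X,\bar X\rangle\to0$. Thus overlaps concentrate, and $\partial_aJ=H(e)$ almost everywhere, where $e=2\partial_hJ$.

For the upper bound, integrate $\partial_aJ-2H'(e_\iota)\partial_hJ\le H(e_\iota)-H'(e_\iota)e_\iota$ along the segment from $(0,h+2aH'(e_\iota))$ to $(a,h)$. This is valid for almost every $h$, and so for all $h$ by continuity.

For the lower bound, let the superscript $\delta$ denote mollification in $h$ over $[h,h+\delta]$. Solve $\dot h(t)=-2H'(e^\delta(t,h(t)))$ backwards from $h(a)=h$. By concavity of $H$, for every $\iota$,
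\[
\frac d{dt}J^\delta(t,h(t))\ge H(e_\iota)+\frac{\dot h\,e_\iota}2+R_\delta(t,h(t)),\qquad R_\delta=H(e)^\delta-H(e^\delta).
\]
Integrate, and choose $\iota$ nearly optimal at $h(0)$. This gives the lower bound up to $O(\delta)+\int_0^a|R_\delta|\,dt$. Since $H'(e^\delta(t,\cdot))$ is nondecreasing, the maps $h\mapsto h(t)$ have derivative at least one. Since $R_\delta\to0$ in $L^1_{\rm loc}$, the error vanishes after averaging $h$ over any interval. Continuity concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

Fix a typical sequence $(v,s,u)$. Averaging over it is justified by uniform integrability. Flip signs and reorder the units so that $v_1\ge v_2\ge\dots\ge0$.

\paragraph{Reduction at $\alpha=0$.} The linear part of $f$ carries $o(n)$ by (I3), so we discard it. By Lemma~\ref{lem:sparse} and (I2), we may take $u_k$ to be a unit vector and $\zeta_k$ uniform on the unit sphere of $u_k^\perp$. The observation is then $Y=\sum_kA_k(w_k)+\Xi$, where
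\[
\langle A_k(w),A_l(w')\rangle=d\,\xi_{kl}(w\cdot w'),\qquad\xi_{kl}(t)=hv_kv_lg(t)+\beta t^4 .
\]
Write $\xi_k=\xi_{kk}$ and $I_k=I(w_k;A_k(w_k)+\Xi)$.

\paragraph{One unit.} Apply Lemma~\ref{lem:HJ} with $d$ in place of $n$, with $X=\zeta_k$ and $\mathcal O_a=\sqrt aA_k(w_k)+\Xi$. Rotation invariance and Gaussian concentration give the variance bound. By (I1) we may take $2H(e)=\xi_k(1)-\xi_k(1-(1-s_k)e)$ on $[0,1]$. By (I2), the initial condition is that of a Gaussian vector, namely $\frac12\log(1+h)=\frac12\min_p\{D(p)+h(1-p)\}$. We obtain the spiked-tensor formula (compare~\cite{Lesieur})
\[
\frac{I_k}d=\frac12\min_{0\le p<1}\big\{D(p)+\xi_k(1)-\xi_k(s_k+(1-s_k)p)\big\}+o(1).
\]
By (I2) the error is uniform for bounded $v_k$, and always $I_k\le d\xi_k(1)/2$. Hence $n^{-1}\sum_kI_k\to\Phi(0,h,\beta)$.

\paragraph{Units do not interfere.} We have $I(W;Y)=\sum_kI(w_k;Y|w_1,\dots,w_{k-1})$. By independence of the units, the $k$-th term is at most $I_k$. For the converse, use (I5) with
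\[
L(w)=\langle A_k(w),\Xi\rangle+d\sum_{l\ge k}\xi_{kl}(w\cdot w_l).
\]
Then $\E L(w_k)=d\xi_k(1)(1+o(1))$. Without the terms $l>k$, (I5) would give exactly $I_k$.

Write $s=s_k$ and $w=\sqrt s\,u_k+\sqrt{1-s}\,\zeta$, and fix $\eta>0$. The indices $l>k$ with $|w\cdot w_l|\le\eta$ contribute at most $C\eta\,\xi_k(1)$ to the sum. The others form a set $B$ of size at most $C/\eta^2$. The vector $\zeta_k$ and the projections of the $w_l$, $l\in B$, onto $u_k^\perp$ are orthonormal up to $o(1)$. Let $b$ be the length of the projection of $\zeta$ onto their span, and let $a=\zeta\cdot\zeta_k\le b$. Up to $o(1)$,
\[
\sum_{l\in B\cup\{k\}}(w\cdot w_l)^2=(s+(1-s)a)^2+(1-s)(b^2-a^2)\le(s+(1-s)b)^2 ,
\]
because the difference is $s(1-s)(b-a)(2-a-b)$. The coefficients of $\xi_{kl}$ are nonnegative, are at most those of $\xi_k$, and start at degree three or more. Therefore
\[
\sum_{l\ge k}\xi_{kl}(w\cdot w_l)\le\max_{e}\xi_k\big(s+(1-s)\,\zeta\cdot e\big)+(C\eta+o(1))\,\xi_k(1),
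\]
where $e$ runs over $\eta$-nets of the unit spheres of all the possible spans.

There are polynomially many such $e$, and they do not depend on $\Xi$. For each one, rotation invariance shows that
\[
\log\E_\zeta\exp\big(\langle A_k(w),\Xi\rangle+d\,\xi_k(s+(1-s)\zeta\cdot e)\big)
\]
has the same law as for $e=\zeta_k$. It is sub-Gaussian with variance proxy $d\xi_k(1)$, so maximizing over $e$ costs $o(d)(1+\xi_k(1))$. Thus the $k$-th term is at least $I_k-(C\eta+o(1))\,d\,(1+\xi_k(1))$. Summing and letting $\eta\to0$ proves the case $\alpha=0$.

\paragraph{Adding examples.} Apply Lemma~\ref{lem:HJ} to $X=f_\theta$. Let $\mathcal O_a$ consist of the $\Psi$ channel and $an$ examples, interpolating $J_n$ linearly between integers. Lemma~\ref{lem:var} gives the variance bound, and the Poincar\'e inequality gives $\Var\|f\|^2=O(1/d)$.

If overlaps concentrate, then $\|f^1-f^2\|^2=2e_n+o(1)$ and $\|f^1-\bar f\|^2=e_n+o(1)$. Expanding the square with two posterior draws and using~\eqref{eq:clt}, we get for each $t$
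\[
\E\,\Big|\E_{\rm post}\,e^{it(f(x)-\bar f(x))}-e^{-t^2e_n/2}\Big|^2\to0 .
\]
So the posterior law of $f(x)-\bar f(x)$ approaches $\N(0,e_n)$. Fourth moments are bounded, so this also holds in mean squared quadratic Wasserstein distance. By (I2), a new example adds $H(e_n)+o(1)$, where $H(e)=\frac12\log(1+e/\Delta)$. Lemma~\ref{lem:HJ} now gives $\Phi(\alpha,h,\beta)$. \qed

\subsection{Test error}

\begin{lemma}\label{lem:cheap}
Let $\mathcal B\subset\mathcal B'$ be side information, independent of the examples given the teacher. Suppose that for every $\alpha$ the information in $\alpha n$ examples is $n\Phi(\alpha)+o(n)$, given $\mathcal B$ and also given $\mathcal B'$. Then at a regular $\alpha$ the two posterior means of $f$ differ by $o(1)$ in mean square. If, given $\mathcal B$, adding the first channel in~\eqref{eq:channels} gives $n\Phi(\alpha,h,0)+o(n)$, then the mmse of $f$ given $\mathcal B$ and the examples tends to the optimal $\varepsilon[q]$.
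\end{lemma}

\begin{proof}
By concavity, the information in one more example tends to $\Phi'(\alpha)$ under both conditionings. The difference is the expected relative entropy between the two predictive laws. Pinsker's inequality and bounded fourth moments give the first claim.

For the second, (I4) gives $\liminf\mathrm{mmse}\ge\varepsilon[q]$. Now add the channel with $h\to0$ slowly. It carries $o(n)$, so by the first claim it changes the mmse by $o(1)$. By (I1) and the bound $\Phi(\alpha,h,0)\le\Phi(\alpha)+h\varepsilon[q]/2$, the new mmse is at most $\varepsilon[q]+o(1)$.
\end{proof}

With (I3), this shows that the Bayes error on the source task tends to $\varepsilon_s$.

\section{Matching the units of teacher and checkpoint}\label{app:C}

Let $Q^a=\mathrm{diag}(q(v^a_k))$ for $a=0,1$.

\begin{proposition}\label{prop:match}
There is a random signed permutation $\Pi$ with $\Pi W^0(W^1)^T\approx Q^1$.
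\end{proposition}

\begin{proof}
\emph{Step 1: weak side information.} Let $q_k=q(v_k^0)$ and $b_k=\tau q_k^3$. Let $\mathcal G$ consist of $\mathcal S$, $v^0$ and the observations $\sqrt{b_kd}\,w_k^0+\Xi_k$. This is the setting of Proposition~\ref{prop:one} with $s=b/(1+b)$. We have
\[
D\Big(\frac{q-s}{1-s}\Big)+\log(1+b)=D(q)+b(1-q),
\]
and the right side decreases on $[0,s]$. Including the $\Psi$ channel, the information about $W^0$ per weight, given $v^0$, therefore tends to
\[
J(\tau,\beta)=\frac12\min_{0\le\tilde q<1}\Big\{\alpha_s\log\Big(1+\frac{\varepsilon[\tilde q]}\Delta\Big)+\E\big[D(\tilde q)+b(1-\tilde q)+\beta(1-\tilde q^4)\big]\Big\}.
\]
Taking $\tilde q=q$ gives $J(\tau,0)-J(0,0)\le\frac\tau2\E q^3(1-q)$. By Appendix~\ref{app:var}, the right derivative of $J(0,\beta)$ at zero is $\frac12\E(1-q^4)$.

Let $\tau\to0$ slowly with $N$. Let $W'$ be a draw from $\Law(W^0|\mathcal G)$ and put $R=W^0W'^T$. Applying (I1) in $\tau$ and in $\beta$ gives
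\[
\liminf\frac1N\sum_k\E\,q_k^3R_{kk}\ge\E q^4,\qquad\limsup\E[R]^4\le\E q^4 .
\]
Since $t^4-q^4-4q^3(t-q)\ge(t-q)^4/3$ for all real $t$, it follows that $\E[R-Q^0]^4\to0$. Put $M^0=\E[W^0|\mathcal G]$. By Jensen's inequality,
\begin{equation}\label{eq:M}
W^0W'^T\approx W^0(M^0)^T\approx M^0(M^0)^T\approx Q^0,
\end{equation}
with convergence in fourth mean. Define $M^1$ in the same way from $\theta^1$, using independent side noise.

\emph{Step 2: the two means give the same tensor.} A bounded nonzero odd function is not a polynomial, so $c_j\ne0$ for some odd $j\ge3$. The degree-$j$ Hermite component of $f_{\theta^0}$ is $c_jT(v^0,W^0)+o(1)$, where $T(v,W)=N^{-1/2}\sum_kv_kw_k^{\otimes j}$. Expanding the squared norm and using~\eqref{eq:M} and Lemma~\ref{lem:sparse} gives $\E[T(v^0,W^0)|\mathcal G]=T(v^0,M^0)+o(1)$. By Lemma~\ref{lem:cheap}, the left side is $\E[T(v^0,W^0)|\mathcal S]+o(1)$. The same holds for $\theta^1$. Hence $\|T(v^0,M^0)-T(v^1,M^1)\|\to0$.

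\emph{Step 3: the two means have the same rows.} Flip signs so that all readouts are nonnegative. By~\eqref{eq:M}, after deleting $o(N)$ units all entries of $M^0(M^0)^T-Q^0$ are uniformly $o(1)$. Delete also the units with $q_k=0$. Then
\[
T(v^0,M^0)=N^{-1/2}\sum_ka_ke_k^{\otimes j}+o(1),\qquad a_k=v_k^0q_k^{j/2}.
\]
Here the $e_k$ are the normalized remaining rows of $M^0$. Since $q_k\ge q_c$ and $r(v_k^0)^2\ge\omega_c$, the $a_k$ are bounded below, and the $e_k$ have pairwise overlaps $o(1)$ and a bounded Gram matrix. Define $a_l',e_l'$ in the same way from $M^1$.

Put $O_{kl}=e_k\cdot e_l'$ and $p_{kl}=O_{kl}^2\mathbf 1\{|O_{kl}|>\eta\}$, with $\eta\to0$ slowly. By Bessel's inequality, the row and column sums of $p$ are at most $1+o(1)$. Up to $o(1)$, the squared distance between the two tensors is
\[
\frac1N\sum_ka_k^2\Big(1-\sum_lp_{kl}\Big)+\frac1N\sum_la_l'^2\Big(1-\sum_kp_{kl}\Big)+\frac1N\sum_{k,l}p_{kl}\big[(a_k-a_l')^2+2a_ka_l'(1-O_{kl}^{j-2})\big].
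\]
Each of the three terms must vanish. So all but $o(N)$ of the remaining units on either side have a partner with $O_{kl}=1-o(1)$ and $a_k-a_l'=o(1)$. Partners are unique by near-orthogonality. Their values of $q$ agree up to $o(1)$, because both factors of $a_k$ are nondecreasing in the readout and bounded below. Extend the matching to a signed permutation $\Pi$. Then $\|\Pi M^0-M^1\|_F^2=o(N)$, and so $\Pi M^0(M^1)^T\approx Q^1$.

\emph{Step 4: return to the weights.} Let $A$ have bounded operator norm and be independent of $W^0$ given $\mathcal G$. Then
\[
\E\big[(W^0-M^0)A^T\big]^4=\E\big\langle\E[\Psi(W^0-M^0)|\mathcal G],\Psi(A)\big\rangle
\le C\Big(\E\big[(W^0-M^0)(W'-M^0)^T\big]^4\Big)^{1/2}.
\]
The right side vanishes by~\eqref{eq:M}. Use this with $A=W^1$, and use the corresponding bound for $W^1-M^1$ with $A=M^0$. We get $W^0(W^1)^T\approx M^0(M^1)^T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{app:D}

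Wasserstein distances $\mathsf W_1,\mathsf W_2$ are taken in the norm $\|\cdot\|_F/\sqrt N$.

\subsection{The residuals forget the teacher}

\begin{proposition}\label{prop:forget}
Let $Q$ be a deterministic diagonal matrix with entries in $[0,1]$. Let $U$ and $V$ be obtained from $W^0$ and $W^1$ by arbitrary random signed permutations, and suppose $VU^T\approx Q$. Then $E=V-QU$ satisfies
\[
\mathsf W_1\big(\Law(U,E),\ \mu\otimes\Law(E)\big)\to0 .
\]
\end{proposition}

\begin{proof}
For each $N$ let $\varphi$ be any $1$-Lipschitz function of $(U,E)$, and let $\bar\varphi(E)=\int\varphi(\cdot,E)\,d\mu$. For $\eta>0$, define the random set of matrices
\[
B_\eta=\{E':\ \varphi(\Pi W^0,E')>\bar\varphi(E')+\eta\ \text{ for some signed permutation }\Pi\}.
\]
It suffices to prove $\mathbb P(E\in B_\eta)\to0$. Uniform integrability then gives $\E[\varphi(U,E)-\bar\varphi(E)]\le o(1)$, and Kantorovich duality concludes. For a fixed matrix $E'$, Gaussian concentration gives
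\begin{equation}\label{eq:rare}
\mathbb P(E'\in B_\eta)\le e^{-n\eta^2/2+o(n)}.
\end{equation}

\emph{A second teacher.} Let $\tilde\theta=(v^0,\tilde W)$ with an independent $\tilde W\sim\mu$, and give it its own source data. Write $Z(\mathcal A)$ and $\tilde Z(\mathcal A)$ for the two source partition functions restricted to a set $\mathcal A$ of students. Let $\tilde{\mathcal A}$ be the set of students with $\Pi_1W-Q\Pi_0\tilde W\in B_{\eta/2}$ for some signed permutations $\Pi_0,\Pi_1$. The second system is independent of $W^0$. So~\eqref{eq:rare} and Markov's inequality give, with high probability,
\begin{equation}\label{eq:tilde}
\tilde Z(\tilde{\mathcal A})\le e^{-n\eta^2/10}\,\tilde Z .
\end{equation}

Let $\delta\to0$ slowly. Let $\mathcal A$ be the set of tame students $(v,W)$ such that $|v|^2/N$ and all $|w_k|$ are within $\delta$ of $1$, $[W\tilde W^T]\le\delta$, and for some $\Pi_0,\Pi_1$
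\[
\big[\Pi_1W(\Pi_0W^0)^T-Q\big]\le\delta,\qquad\Pi_1W-Q\Pi_0W^0\in B_\eta .
\]
This set depends on the two teachers but not on the inputs or label noises. Since $\tilde W$ is independent of $\theta^1$,
\[
\mathbb P(E\in B_\eta)\le\mathbb P(\theta^1\in\mathcal A)+o(1)=\E\,\frac{Z(\mathcal A)}Z+o(1).
\]

\emph{Moving the students.} Fix typical teachers. For $\theta\in\mathcal A$ take the first admissible pair $\Pi_0,\Pi_1$ in some fixed order, and put $L=\Pi_1^{-1}Q\Pi_0$. Thus $W(W^0)^T\approx L$. Define $\theta^\sharp=(v,W^\sharp)$ by
\[
W^\sharp=W+L(\tilde W-W^0)+vb^T/\sqrt N ,
\]
where the bounded vector $b\in\mathbb R^d$ is chosen below. Multiplication by $L$ does not increase $[\cdot]$, and the last term has bounded Frobenius norm. So, uniformly over $\theta,\theta'\in\mathcal A$,
\begin{equation}\label{eq:gram}
W^\sharp(W'^\sharp)^T\approx WW'^T-LL'^T-LL'^T+2LL'^T=WW'^T,\qquad W^\sharp\tilde W^T\approx L\approx W(W^0)^T .
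\end{equation}
The case $\theta'=\theta$ shows that the row norms are preserved in mean square. By Lemma~\ref{lem:sparse}, the inner products of the non-linear parts of students and teacher are preserved up to $o(1)$.

The vector $b$ repairs the linear part. The map $\Lambda$ has bounded second derivative and Jacobian $\E\sigma'(w\cdot x)\,I+\E\sigma'''(w\cdot x)\,ww^T$. By Taylor expansion and tameness, adding $vb^T/\sqrt N$ changes $\ell$ by $c_1b+o(1)$. Since $c_1\ne0$ and $\ell$ is bounded on tame networks, we can choose $b$ in a $1/N$-net of a fixed ball so that
\[
\ell(\theta^\sharp)-\ell(\tilde\theta)=\ell(\theta)-\ell(\theta^0)+o(1).
\]
The net has $e^{O(d\log N)}=e^{o(n)}$ points.

\emph{Comparing the free energies.} If $\mathcal A$ has prior mass zero there is nothing to prove. Otherwise Lemma~\ref{lem:compare} applies to $f_{\theta^0}-f_\theta$ and $f_{\tilde\theta}-f_{\theta^\sharp}$, with the prior conditioned on $\mathcal A$. With high probability,
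\[
Z(\mathcal A)\le e^{o(n)}\int_{\mathcal A}\exp\Big(-\frac1{2\Delta}\sum_i\big(\tilde y_i-f_{\theta^\sharp}(\tilde x_i)\big)^2\Big)\,d\pi^{\otimes N}(v)\,d\mu(W).
\]
For fixed $v$, the map $W\mapsto W^\sharp$ is a translation on each of $e^{o(n)}$ pieces. It changes $\|W\|_F^2$ by $o(N)$, by~\eqref{eq:gram}, and so changes the density of $\mu$ by a factor $e^{o(n)}$. Its image lies in $\tilde{\mathcal A}$, because $\Pi_1W^\sharp-Q\Pi_0\tilde W$ and $\Pi_1W-Q\Pi_0W^0$ differ by $O(1)$ in Frobenius norm. Hence $Z(\mathcal A)\le e^{o(n)}\tilde Z(\tilde{\mathcal A})$.

The two teachers share $v^0$, so Lemma~\ref{lem:var} gives $\tilde Z\le e^{o(n)}Z$ with high probability. Together with~\eqref{eq:tilde}, this gives $Z(\mathcal A)/Z\to0$ in probability.
\end{proof}

\subsection{Exchangeability forces a Gaussian law}

Let $Q_{kk}$ be the $(k-1)/N$ quantile of $q(v)$, $v\sim\pi$. Sort the units of the checkpoint by $q(v_k^1)$ to obtain $V$. Match the teacher to them by Proposition~\ref{prop:match} to obtain $U$. Then $VU^T\approx Q\approx UV^T$. Since $(\theta^0,\theta^1)$ is exchangeable, Proposition~\ref{prop:forget} applies both to $(U,E)$ and to $(V,E')$, where $E=V-QU$ and $E'=U-QV$. These matrices satisfy
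\[
E'=(I-Q^2)U-QE,\qquad E=(I-Q^2)V-QE' .
\]
Let $G,G'\sim\mu$ be independent. The law $\Gamma$ of $\sqrt{I-Q^2}\,G'$ is invariant under $E\mapsto(I-Q^2)G-QE$. Restricting to the rows with $Q_{kk}\le1-\eta$, we get
\[
\mathsf W_1(E',\Gamma)\le(1-\eta)\mathsf W_1(E,\Gamma)+o(1),\qquad\mathsf W_1(E,\Gamma)\le(1-\eta)\mathsf W_1(E',\Gamma)+o(1).
\]
So both distances vanish. The fraction of omitted rows tends to zero with $\eta$, and fourth moments are bounded. Therefore
\begin{equation}\label{eq:W2}
\mathsf W_2\Big(\Law(U,V),\ \Law\big(G,\,QG+\sqrt{I-Q^2}\,G'\big)\Big)\to0 .
\end{equation}

\subsection{From transport distance to relative entropy}

We use a bound on Fisher information, in the spirit of the HWI inequality~\cite{OV}. Let $Y=(W^0,W^1)$ and write $\mathcal H(\cdot)$ for relative entropy with respect to $\mu\otimes\mu$. Then $I(W^0;\theta^1)=\E\,\mathcal H(Y|v^1)$.

Given $(\mathcal S,v^0,v^1)$, the density of $Y$ is proportional to the product of two likelihoods. Fisher information is convex. So, in the standard Gaussian coordinates $\sqrt d\,Y$, the expected relative Fisher information of $Y$ given $v^1$ is at most
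\[
\frac2{d\Delta}\,\E\Big\|\sum_iz_i\nabla_Wf_{\theta^0}(x_i)\Big\|_F^2\le Cn .
\]
Let a subscript $\tau$ denote Ornstein--Uhlenbeck evolution for a fixed time $\tau$. Along this flow, relative entropy decreases at a rate equal to the Fisher information, which itself decreases. Moreover $I(v^1;Y)\le I(v^1;\mathcal S|W^1)=o(n)$ by (I3). Hence
\[
I(W^0;\theta^1)\le\mathcal H(Y_\tau)+C\tau n+o(n).
\]

A random signed permutation changes relative entropy with respect to $\mu$ by at most $\log(2^NN!)=o(n)$, as one sees by conditioning on it. So we may replace $Y_\tau$ by $(U,V)_\tau$. At fixed second moment, $\mathcal H((U,V)_\tau)$ is a constant minus the information in a Gaussian channel. By (I2) and~\eqref{eq:W2}, it is within $o(n)$ of its value for the Gaussian pair. That value is at most $-\frac d2\sum_k\log(1-Q_{kk}^2)$. Letting $N\to\infty$ and then $\tau\to0$ gives
\begin{equation}\label{eq:MI}
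I(W^0;\theta^1)\le-\frac n2\,\E\log\big(1-q(v)^2\big)+o(n).
\end{equation}

Take $\Pi$ from Proposition~\ref{prop:match}, and let $w_k$ be the rows of $\Pi W^0$. The expected relative entropy in Theorem~\ref{thm:1} equals
\[
\E\,\KL\big(\Law(\Pi W^0|\theta^1)\,\|\,\mu\big)+\frac d2\sum_k\E\log(1-q_k^2)+\frac d2\sum_k\E\Big[\frac{|w_k-q_kw_k^1|^2}{1-q_k^2}-|w_k|^2\Big].
\]
The first term is at most $I(W^0;\theta^1)+o(n)$, so by~\eqref{eq:MI} the first two sum to at most $o(n)$. By Proposition~\ref{prop:match}, $|w_k-q_kw_k^1|^2=1-q_k^2+o(1)$ in mean square over the units. By~\eqref{eq:stat}, $(1-q_k^2)^{-1}\le1+C(v_k^1)^2$. So the third term is $o(n)$ by Cauchy--Schwarz. \qed

\section{The target network}\label{app:E}

\subsection{Proof of Theorem~\ref{thm:2}}

Talagrand's inequality~\cite{Talagrand} states that a law can be coupled to a Gaussian of covariance at most $I/d$ with expected squared distance at most $2/d$ times their relative entropy. So Theorem~\ref{thm:1} provides a matrix $\hat W^0$ which, given $\theta^1$, has exactly the Gaussian law of that theorem, and which satisfies $\E\|\Pi W^0-\hat W^0\|_F^2=o(N)$.

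The fresh weights and the readout of the target teacher have a law invariant under signed permutations. We may therefore build its function $f$ from $\Pi W^0$. Build an \emph{ideal} function $\hat f$ from $\hat W^0$, with the same fresh weights and readout. Given $\theta^1$, the ideal teacher has exactly the law $\nu$ with parameters~\eqref{eq:gamma}. The readouts are independent and centred, so
\begin{equation}\label{eq:close}
\E\|f-\hat f\|^2\le\frac CN\,\E\|\Pi W^0-\hat W^0\|_F^2=o(1).
\end{equation}

\paragraph{Part (a).} Let $p^\star$ be the true density of $y$ given $(X,\theta^1)$. For every rule,
\[
P_t\,\mathcal F[p]=I(f;y|X,\theta^1)+\E\,\KL(p^\star\|p).
\]
The density of the ideal labels is $Z_t$. By convexity of relative entropy, $\E\,\KL(p^\star\|Z_t)\le P_t\,\E\|f-\hat f\|^2/(2\Delta)$. This proves (a).

By (I2) and~\eqref{eq:close}, the informations for $f$ and $\hat f$ differ by $o(P_t)$, and by $o(P_t+n)$ if the first channel in~\eqref{eq:channels} is added. It remains to compute them for the ideal teacher.

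\paragraph{Part (d).} Apply Proposition~\ref{prop:one} with $u=W^1$ and $s_k=m_k^2$, and use (I3) to remove the conditioning on the target readout. This gives the free energy. Lemma~\ref{lem:cheap} with $\mathcal B=\theta^1$ gives the limit of $\mathcal E$.

\paragraph{Part (c).} As $\alpha\to0$, the minimizers in~\eqref{eq:Phi} tend to $s$ in probability. So $\varepsilon_t(\alpha)\to\varepsilon_0$ and $\Phi_t(\alpha)/\alpha\to\frac12\log(1+\varepsilon_0/\Delta)$. Both $\mathcal E$ and the information per example decrease with $P_t$, so (d) gives the two lower bounds.

Let $\mathcal V$ be the span of the linear functions and the $N$ functions $\E_\nu\psi_{w_k}$. Two independent draws of $w_k$ from $\nu$ have overlap $m_k^2+o(1)$. By~\eqref{eq:close}, the expected squared distance from $f$ to $\mathcal V$ is at most
\[
\frac1N\sum_k\E\|\psi_{w_k}-\E_\nu\psi_{w_k}\|^2+o(1)=\varepsilon_0+o(1).
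\]
Estimate the coefficients of $f$ in an orthonormal basis of $\mathcal V$ by empirical averages, with the labels clipped at $\pm B$. The total variance is at most $B^2(N+d)/P_t\to0$. The bias vanishes as $B\to\infty$, since the labels have bounded fourth moments. Thus $\mathcal E\le\varepsilon_0+o(1)$ whenever $P_t\gg N$. Summing the bound (I4) over the examples gives the upper bound on the free energy.

\paragraph{Part (b).} Condition on $\theta^1$ and on $X$, with $\|X\|_{\rm op}^2\le Cd$. The ideal labels have covariance $K+\Delta I$, so the Gaussian maximum-entropy bound gives the upper bound.

For the lower bound write $\sigma(Xw_k)/\sqrt N=\bar a_k+\eta_k$, where $\eta_k$ is centred with covariance $C_k$. It is a $C/\sqrt N$-Lipschitz function of a standard Gaussian vector, so $\|C_k\|_{\rm op}\le C/N$. The information is $I(v;y)+I(W;y|v)$. Since $v$ is Gaussian, bounding its conditional entropy through the best linear estimator gives
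\[
2I(v;y)\ge\log\det(\Delta I+K)-\log\det\Big(\Delta I+\sum_kC_k\Big).
\]
Now fix a tame $v$. Let $y^{(k)}=\sum_{l\ge k}v_l\eta_l+\sqrt\Delta z$, with covariance $\Sigma_k$. The chain rule gives $I(W;y|v)=\sum_kI(\eta_k;y^{(k)}|v)$. Use (I5) with $L=v_k\,\eta_k\cdot a$, where $a=\Sigma_k^{-1}y^{(k)}$. Then $\E L=v_k^2\Tr(\Sigma_k^{-1}C_k)$.

By Gaussian concentration, $|a|^2\le CN$ and $\max_i|a_i|\le\log N$ with high probability. For such a fixed $a$, the variable $\eta_k'\cdot a$ has bounded gradient and Hessian $O(\log N/\sqrt N)$ in the underlying Gaussian vector. By~\eqref{eq:clt} and sub-Gaussianity,
\[
\log\E_{\eta_k'}e^{v_k\eta_k'\cdot a}=\tfrac12v_k^2\,a^TC_ka+o(1)
\]
for bounded $v_k$. The left side is always at most $Cv_k^2|a|^2/N$. So, with errors that are $o(1)$ on average over $k$,
\[
2I(\eta_k;y^{(k)}|v)\ge v_k^2\Tr(\Sigma_k^{-1}C_k)-o(1)=\log\det\Sigma_k-\log\det\Sigma_{k+1}-o(1).
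\]
The sum telescopes to $\log\det(I+\sum_kv_k^2C_k/\Delta)-o(N)$. Finally $\E\|\sum_k(v_k^2-1)C_k\|_F^2=O(1)$, so replacing each $v_k^2$ by $1$ costs $O(\sqrt N)$. Adding the two bounds proves (b). \qed

\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:1}.} By~\eqref{eq:close} we may use $\hat f$. The error is at least the squared distance from $\hat f^\perp$ to the span of the $\psi_{w_l^1}$. Their Gram matrix is $g(1)I+o(1)$ in operator norm, since the off-diagonal row sums are at most $C\sum_{l\ne k}|w_k^1\cdot w_l^1|^3=o(1)$. Averaging over the readout, the squared norm of the projection is
\[
\frac{1+o(1)}{Ng(1)}\sum_{k,l}\E\langle\psi_{w_k},\psi_{w_l^1}\rangle^2\to\frac{\E[g(m)^2]}{g(1)},
\]
while $\E\|\hat f^\perp\|^2\to g(1)$. Cauchy--Schwarz gives $g(m)^2\le g(1)g(m^2)$. The inequality is strict for $0<m<1$, because infinitely many $c_j$ are nonzero.

\paragraph{Corollary~\ref{cor:2}.} Here $q$ is a single number. The ratio defining $\alpha_c$ diverges at both endpoints, so its minimum is attained and positive. For $\alpha_s<\alpha_c$, the unique minimizer in~\eqref{eq:Phi} is $q=0$, and $\alpha_s$ is regular. Then~\eqref{eq:gamma} gives $\gamma_k=0$ and $\lambda_k=1$, which is training from scratch, and Theorem~\ref{thm:2}(a) applies. For $\alpha_s>\alpha_c$, the minimizer is positive and so at least $q_c$. The gain is then at least $g(\rho^2q_c^2)$.

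\paragraph{Corollary~\ref{cor:3}.} Since $\varepsilon_s\le g(1)$, we have $r\to\infty$ in~\eqref{eq:q}. By~\eqref{eq:stat}, the function $\omega\,(g(1)-g(q_*(\omega)))$ is bounded and tends to $1$ as $\omega\to\infty$. Hence $r\varepsilon_s\to1$, and $\varepsilon_s\sim\Delta/\alpha_s$. For readouts $\pm1$, expand $\varepsilon_s$ and~\eqref{eq:eps0} at $q=1$. For Gaussian readouts,
\[
\varepsilon_0-\varepsilon_\infty=\frac1{\sqrt r}\int_{\mathbb R}\big[g(\rho^2)-g\big(\rho^2q_*(u^2)^2\big)\big]e^{-u^2/2r}\frac{du}{\sqrt{2\pi}} .
\]
By~\eqref{eq:stat} the bracket is $O((1+u^2)^{-1})$, and dominated convergence gives the result. \qed

\end{document}
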